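\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tg}{\widetilde g}
\newcommand{\Ly}{\mathcal{L}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Combining Control Variates and Likelihood Ratios:\\ Geometric Convergence under Second Moments Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henderson and Pasupathy choose control-variate coefficients and an importance sampling distribution together, by alternating a least squares step with a mirror descent step. They prove convergence, without a rate, assuming that the second moment of the estimator is smooth relative to entropy. We remove that assumption and give an explicit rate. With $d$ controls, regularization parameter $\lambda$ and optimal value $\Psi^\star$, an adaptive stepsize rule gives geometric convergence at a cost of $O((d+1)(\Psi^\star/\lambda+\log K))$ iterations per digit of accuracy. The constant $K$ is finite whenever the output and the controls have second moments. An $O(1/k)$ bound holds even when $\lambda=0$. For bounded models the update is the original one. For unbounded models we change the initial distribution and damp the update where the density is large. Some change is needed: for continuous models with an unbounded optimal residual, we prove that the original iteration, started at the native law, never satisfies the hypotheses of the earlier theorem.
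\end{abstract}
\noindent\textbf{Abbreviations:} CV, control variates; LR, likelihood ratio; CVLR, their combination; AU-CVLR, CVLR with alternating updates; KL, Kullback--Leibler.

\section{Introduction}\label{sec:intro}

Suppose we wish to estimate $\theta=\E[Y_0]$ by simulation, where $\E$ denotes expectation under a native law $P_0$. Suppose also that a vector $g$ of $d$ controls has known mean $\gamma$. Put $\tg=g-\gamma$ and $R_\beta=Y_0-\beta^\top\tg$. If the law $Q$ has a positive density $S=dQ/dP_0$, then the CVLR estimator $R_\beta(X)/S(X)$, $X\sim Q$, is unbiased for $\theta$. \citet{HP} select $\beta$ and $Q$ by minimizing its second moment plus a KL penalty. This amounts to minimizing, over densities $S$,
\begin{equation}\label{master}
\Psi(S)=F(S)+\lambda H(S),\qquad F(S)=\inf_{\beta\in\R^d}\E\big[R_\beta^2/S\big],\qquad H(S)=\E[S\log S].
\end{equation}
Their nonparametric AU-CVLR algorithm takes $\beta_{k+1}$ to be the minimizer in $F(S_k)$ and then sets
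\begin{equation}\label{MD}
S_{k+1}\propto S_k^{1/(1+\alpha_k\lambda)}\exp\Big\{\frac{\alpha_kw_k^2}{1+\alpha_k\lambda}\Big\},\qquad w_k=\frac{R_{\beta_{k+1}}}{S_k}.\tag{MD}
\end{equation}

Theorem~2 of \citet{HP} states that, for $\lambda>0$, the iterates converge to the optimal design. It has four hypotheses. The optimal design is unique (A1), and the minimizer in $F(S)$ is unique and $L^1$-continuous in $S$ (A2). On a convex set containing the optimum and all iterates, $F$ exceeds its linearization by at most $L$ times the KL divergence (A3). The stepsizes satisfy $0<\underline\alpha\le\alpha_k\le1/L$ (A4). No condition on the model is given that ensures (A3), and no value of $L$ is provided.

A small example shows the difficulty. Let $Y_0=X_1X_2$ and $g=X_1$, where $X_1,X_2$ are independent exponential random variables. The optimal design exists and is unique. Yet $\E[\exp(cR_\beta^2)]=\infty$ for all $c>0$ and all $\beta$, so the first update from $S_0=1$ cannot be normalized. Bounded models raise a different difficulty. The curvature of $F$ relative to $H$ is governed by $\sup w_k^2$, and $S_k$ can be exponentially small in $1/\lambda$. The obvious bound on $L$ is therefore exponentially large.

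Our approach is to bound the curvature on average along the iteration. Every residual lies in the same $(d+1)$-dimensional space, and every update raises the density where the current residual is large. A determinant calculation then shows that $\sup w_k^2$ can be large only rarely.

We make the following contributions.
\begin{enumerate}
\item We give a closed-form AU-CVLR iteration that converges geometrically for every $\lambda>0$ and every model with finite second moments and linearly independent controls. Nothing like (A1)--(A3) is assumed. The rate is explicit, and the iteration count is linear in $d$ and in $\Psi^\star/\lambda$, up to logarithms (Theorem~\ref{thm:main}).
\item We prove an explicit $O(1/k)$ bound for all $\lambda\ge0$. It covers the unregularized problem of minimizing the variance.
\item We show that for bounded models our iteration is exactly \eqref{MD} started at $P_0$, with an explicit stepsize rule. The rates therefore apply to the original algorithm.
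\item For continuous models, we show that \eqref{MD} started at $P_0$, with stepsizes bounded away from zero, can converge geometrically only if the optimal residual is bounded. The same restriction is implicit in (A1)--(A4) (Theorem~\ref{thm:neg}).
\end{enumerate}
Like the theorem they improve, these results concern updates computed with exact expectations.

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:design} studies the optimal design. Section~\ref{sec:alg} gives the algorithm and the main theorem. Section~\ref{sec:neg} treats the undamped update, and Section~\ref{sec:ex} contains three examples.

\section{Literature}\label{sec:lit}

Control variates are combined with mixture importance sampling in \citet{OZ}, and \citet{HO} show that the variance is jointly convex in the coefficients and the mixture weights. \citet{LPSZ} combine control variates with adaptive importance sampling. The problem \eqref{master} and the update \eqref{MD} are due to \citet{HP}, which is the work closest to ours. Entropic mirror descent is also used to adapt sampling laws in \citet{KP} and \citet{CCK}. There the objective is a KL divergence, for which relative smoothness is automatic.

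Relative smoothness is developed in \citet{BBT} and \citet{LFN}, and for spaces of measures in \citet{AKL}. That theory yields a geometric rate once a constant $L$ is available. Line searches and adaptive stepsizes avoid a global constant in finite dimensions \citep{LC,OLT}. To count iterations, however, one still needs a lower bound on the stepsizes, and that is our main task. Our one-step inequality follows the usual argument based on the three-point identity of \citet{CT}.

When $\lambda=0$ and $P_0$ has $N$ atoms, \eqref{master} is an $\ell_1$ regression problem. \citet{Bon} applies entropic mirror descent to essentially the same functional and reaches relative error $\varepsilon$ in $\widetilde O(N^2/\varepsilon^3)$ iterations. \citet{EV} need $\widetilde O(N^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ iterations with a different reweighting. With equal atoms, our bound for \eqref{MD} is $O((d+1)\log N/\varepsilon)$. Interior point methods are faster for that finite problem \citep{LS}, and we do not claim that AU-CVLR is optimal among all algorithms.

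Our determinant calculation is a form of the elliptical potential argument \citep{LW,APS}, with discounting as in \citet{RVC}. Using a second potential to limit the number of iterations with a large gradient is an idea of \citet{CKMST}. The normalization by a maximal determinant follows \citet{Lew}. What appears to be new is that the mirror descent iterate itself dominates a discounted sum of squared residuals, which is what makes these tools applicable.

\section{The CVLR Design Problem}\label{sec:design}

Let $n=d+1$ and $z=(Y_0,\tg^\top)^\top$. Our only assumption on the model is that
\begin{equation}\label{A}
\text{the components of $z$ belong to $L^2(P_0)$ and are linearly independent.}\tag{A}
\end{equation}
If the centered controls are linearly independent and $Y_0$ lies in their span, then one least squares step under $P_0$ gives $R_\beta=0$ and solves the problem. So nothing is lost by including $Y_0$ in the independence condition.

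Norms and densities are taken with respect to $P_0$, and pointwise statements hold almost surely. We write $\KL(U\|S)=\E[U\log(U/S)]$ and $\log^+=\max(\log,0)$, and set $0/0=0$. By Cauchy--Schwarz, every density $S$ satisfies
\begin{equation}\label{CS}
\|f\|_1^2\le\E[f^2/S].
\end{equation}

\subsection{Envelopes}

An \emph{envelope} is a function $\rho\in L^2(P_0)$ such that
\[
\rho\ge1\qquad\text{and}\qquad|b^\top z|\le\rho\,\|b^\top z\|_1\quad\text{for all }b\in\R^n.
\]
Envelopes always exist. All norms on $\R^n$ are equivalent, so there is a finite $\kappa$ with $\|b^\top z\|_2^2\le\kappa\|b^\top z\|_1^2$ for all $b$. With $\Sigma=\E[zz^\top]$ we may take
\begin{equation}\label{lev}
\rho=\max\big\{1,(\kappa\,z^\top\Sigma^{-1}z)^{1/2}\big\},\qquad\text{for which }\|\rho\|_2^2\le1+n\kappa.
\end{equation}
If $z$ is bounded, we may instead take $\rho$ constant. Fix an envelope and put
\[
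K=3\|\rho\|_2^2.
\]
Then $\log K>1$, and
\begin{equation}\label{L2L1}
\|b^\top z\|_2^2\le\tfrac K3\|b^\top z\|_1^2\qquad\text{for all }b\in\R^n.
\end{equation}
Our iteration counts involve only $\log K$, so a crude envelope is enough.

\subsection{Existence and Optimality}

Theorem~1 of \citet{HP} states that if $\lambda>0$, the output and controls are in $L^2(P_0)$, and the centered controls are linearly independent, then $\E[R_\beta^2/S]+\lambda H(S)$ has a unique minimizer $(\beta^\star,S^\star)$ over $\beta\in\R^d$ and positive densities $S$.

For $\lambda=0$, let $\beta^\star$ minimize $\|R_\beta\|_1$ and let $S^\star=|R_{\beta^\star}|/\|R_{\beta^\star}\|_1$. This pair is optimal by \eqref{CS}. The density $S^\star$ may vanish, but the positive densities $(1-\epsilon)S^\star+\epsilon$ approach its value.

In both cases write
\[
R^\star=R_{\beta^\star},\qquad w_\star=R^\star/S^\star,\qquad F^\star=\E[S^\star w_\star^2]>0,\qquad H^\star=H(S^\star),\qquad\Psi^\star=F^\star+\lambda H^\star.
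\]

\begin{lemma}[The optimal design]\label{lem:opt}
We have $\|S^\star\|_2^2\le K/3$ and $H^\star\le\log(K/3)$. If $\lambda>0$, then
\begin{equation}\label{KKT}
w_\star^2=F^\star+\lambda(\log S^\star-H^\star),\qquad\E[w_\star R_\beta]=F^\star\quad\text{for all }\beta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda>0$. Differentiate the objective along $S^\star(1+tf)$, where $f$ is bounded and $\E[S^\star f]=0$. This gives $\E[S^\star f(\lambda\log S^\star-w_\star^2)]=0$, so $w_\star^2-\lambda\log S^\star$ is constant. Integrating against $S^\star$ identifies the constant. In particular $S^\star$ is bounded away from zero, and $\E[R_\beta^2/S^\star]$ is a finite quadratic in $\beta$. Its normal equations $\E[w_\star\tg]=0$ give the second part of \eqref{KKT}.

Since $w_\star^2$ is an increasing function of $S^\star$, Chebyshev's association inequality under the law $S^\star dP_0$ applies. Together with \eqref{L2L1} and \eqref{CS}, it gives
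\[
\|S^\star\|_2^2\,F^\star\le\E[(S^\star)^2w_\star^2]=\|R^\star\|_2^2\le\tfrac K3F^\star.
\]
For $\lambda=0$, the bound on $\|S^\star\|_2^2$ is \eqref{L2L1}. In both cases $H^\star\le\log\|S^\star\|_2^2$ by Jensen's inequality.
\end{proof}

\subsection{An Error Bound}

The algorithm will add curvature to the entropy above the level $K$. Let $\chi$ be the convex function with $\chi(0)=0$ and
\[
\chi'(s)=\tfrac12\big(\log^+(s/K)\big)^2,\qquad\text{so that}\qquad\chi''(s)=\frac{\log^+(s/K)}{s}\le\frac1{eK}.
\]
Its Bregman divergence is $B(U,S)=\E[\chi(U)-\chi(S)-\chi'(S)(U-S)]\ge0$. The next lemma shows that the optimality gap controls this divergence with an absolute constant.

\begin{lemma}[Error bound]\label{lem:eb}
Let $\lambda>0$, let $S$ be a positive density, and suppose that $\delta=\E[R_\beta^2/S]+\lambda H(S)-\Psi^\star$ is finite. Then
\[
\lambda\KL(S\|S^\star)\le\delta,\qquad
\lambda\|R_\beta-R^\star\|_2^2\le\tfrac K3(\lambda+6F^\star+2\delta)\,\delta,\qquad
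\lambda B(S^\star,S)\le4\delta.
\]
\end{lemma}

\begin{proof}
Put $\xi=R_\beta-Sw_\star$ and $u=R_\beta-R^\star=\xi+w_\star(S-S^\star)$. By \eqref{KKT},
\begin{equation}\label{Sw}
\E[Sw_\star^2]=F^\star+\lambda\{H(S)-H^\star-\KL(S\|S^\star)\}\le2F^\star+\delta.
\end{equation}
Also $\E[\xi^2/S]=\E[R_\beta^2/S]-2F^\star+\E[Sw_\star^2]$. Hence
\begin{equation}\label{gap}
\delta=\E[\xi^2/S]+\lambda\KL(S\|S^\star),
\end{equation}
which proves the first claim.

Let $\ell(s,a)=s\log(s/a)-s+a$, and recall that $\ell(s,a)\ge(s-a)^2/(2(s+a))$. By \eqref{CS}, \eqref{Sw}, \eqref{gap} and Cauchy--Schwarz,
\[
\|u\|_1^2\le\Big(\E[\xi^2/S]^{1/2}+\big\{2(3F^\star+\delta)\KL(S\|S^\star)\big\}^{1/2}\Big)^2\le\Big(1+\frac{6F^\star+2\delta}{\lambda}\Big)\delta.
\]
Now \eqref{L2L1} gives the second claim.

For the third, write $a=S^\star(x)$, $s=S(x)$ and $\sigma=\min\{\log^+(a/K)/s,\;1/(eK)\}$. The integrand of $B(S^\star,S)$ satisfies
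\begin{equation}\label{ptw}
\int_s^a(a-r)\chi''(r)\,dr\le\ell(s,a)+\sigma(a-s)^2.
\end{equation}
If $s\le a$, this holds because $\chi''\le\sigma$ on $[s,a]$. If $s>a$, then $\sigma=\log^+(a/K)/s$, and for $a\le r\le s$,
\[
(r-a)\chi''(r)\le\frac{r-a}{r}\big\{\log(r/a)+\log^+(a/K)\big\}\le\log(r/a)+\sigma(s-a).
\]
Integrating over $r$ gives \eqref{ptw}.

We have $\sigma=0$ unless $a>K$. Where $a>K$, Lemma~\ref{lem:opt} and $H^\star\le\log K-1$ give
\begin{equation}\label{tail}
w_\star^2\ge F^\star+\lambda+\lambda\log(a/K).
\end{equation}
Suppose first that $\delta\le F^\star+\lambda$. From \eqref{tail} and $w_\star^2(a-s)^2\le2\xi^2+2u^2$,
\[
\lambda\sigma(a-s)^2\le\frac{2\xi^2}{s}+\frac{2\lambda u^2}{eK(F^\star+\lambda)}.
\]
By the second claim, the last term has expectation at most $16\delta/(3e)\le2\delta$. So \eqref{ptw} and \eqref{gap} give $\lambda B(S^\star,S)\le4\delta$.

Suppose next that $\delta>F^\star+\lambda$. Treating $s\le a$ and $s>a$ separately and using \eqref{tail}, we get $\lambda\sigma(a-s)^2\le\lambda a^2/(eK)+sw_\star^2$. By Lemma~\ref{lem:opt} and \eqref{Sw},
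\[
\lambda B(S^\star,S)\le\delta+\frac{\lambda}{3e}+2F^\star+\delta\le4\delta.\qedhere
\]
\end{proof}

\section{An Adaptive AU-CVLR Algorithm}\label{sec:alg}

The algorithm starts from
\[
S_0=\rho/\|\rho\|_1,
\]
which is the native law when $\rho$ is constant. Call a density $S$ \emph{regular} if $S/S_0$ is bounded above and away from zero. A regular density lies in $L^2(P_0)$ and is bounded away from zero, and $R_\beta/S$ is bounded for every $\beta$. Lemma~\ref{lem:step} will show that all iterates are regular, so the expectations below are finite.

\subsection{CV-side Update}

This update is unchanged. Given $S_k$, set
\begin{equation}\label{CV}
\beta_{k+1}=\E[\tg\tg^\top/S_k]^{-1}\,\E[\tg Y_0/S_k],\qquad R_{k+1}=R_{\beta_{k+1}},\qquad w_k=R_{k+1}/S_k.\tag{CV-side}
\end{equation}
The normal equations $\E[w_k\tg]=0$ imply that
\begin{equation}\label{normal}
\E[w_kR_\beta]=\E[S_kw_k^2]=F(S_k)\qquad\text{for all }\beta.
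\end{equation}

\subsection{LR-side Update}

Define
\[
M_k=\Psi(S_k)+\lambda\log K,\qquad\eta_k=\frac{\lambda}{4M_k}\le\frac14,\qquad\phi_k(s)=s\log s-s+\eta_k\chi(s).
\]
Then $\phi_k''(s)=m_k(s)/s$, where $m_k(s)=1+\eta_k\log^+(s/K)$. The function $m_k$ is nondecreasing. The function $\phi_k''$ is decreasing, because $sm_k'(s)<1\le m_k(s)$. The Bregman divergence of $\phi_k$ between densities is
\[
D_k(U,S)=\KL(U\|S)+\eta_kB(U,S).
\]
We use $D_k$ as the proximal term in place of the KL divergence. That is, $S_{k+1}$ is defined pointwise by
\begin{equation}\label{LR}
\phi_k'(S_{k+1})-\phi_k'(S_k)=\alpha_k\big(w_k^2-\lambda\log S_{k+1}-\nu_k\big),\tag{LR-side}
\end{equation}
where the scalar $\nu_k$ is chosen so that $\E[S_{k+1}]=1$. Given $\nu_k$, the equation is linear in $\log S_{k+1}$ below $\log K$ and quadratic above it, so it has a closed-form solution. It reduces to \eqref{MD} if $\lambda=0$, or if $S_k$ and $S_{k+1}$ are at most $K$.

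A stepsize $\alpha_k$ is \emph{admissible} if
\begin{equation}\label{rule}
0<\alpha_k\le\bar\alpha_k:=\frac1{2\omega_k+4M_k},\qquad\text{where }\omega_k=\esssup\frac{w_k^2}{m_k(S_k)}.
\end{equation}
With $h_k=4\alpha_kM_k$, this says that $2\alpha_k\omega_k+h_k\le1$. In the next two proofs we drop the index $k$ from $\alpha,\omega,h,w,m,\phi$, and write $S=S_k$ and $S'=S_{k+1}$.

\begin{lemma}[The update is well defined]\label{lem:step}
Let $S_k$ be regular and $\alpha_k$ admissible. Then \eqref{LR} determines a unique density $S_{k+1}$, which is regular, and $\nu_k\le4M_k$. If $\widehat S_k$ is defined by $\phi_k'(\widehat S_k)=\phi_k'(S_k)+\alpha_kw_k^2$, then
\begin{equation}\label{lower}
S_{k+1}\ge e^{-h_k}\widehat S_k\ge e^{-h_k}S_k.
\end{equation}
\end{lemma}

\begin{proof}
The map $s\mapsto\phi'(s)+\alpha\lambda\log s$ is an increasing bijection from $(0,\infty)$ to $\R$. So for each $\nu$ in place of $\nu_k$, the equation has a unique pointwise solution $V_\nu$. Where $V_\nu>\max(1,S)$, it gives $m(S)\log(V_\nu/S)\le\alpha(\omega+|\nu|)m(S)$. Hence
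\[
V_\nu\le\max\{1,e^{\alpha(\omega+|\nu|)}S\}.
\]
By monotone and dominated convergence, $\E[V_\nu]$ decreases continuously and strictly from $\infty$ to $0$. Thus $\nu_k$ exists and is unique.

Put $\bar\nu=4M_k-\lambda\log K>0$. For $\nu\le\bar\nu$,
\[
\phi'(\widehat S_k)-\phi'(V_\nu)=\alpha(\nu+\lambda\log V_\nu)\le h\,m(V_\nu).
\]
Where $V_\nu<\widehat S_k$, the left side is at least $m(V_\nu)\log(\widehat S_k/V_\nu)$. Therefore $V_\nu\ge e^{-h}\widehat S_k\ge e^{-h}S$. All the claims now follow if $\nu_k\le\bar\nu$, that is, if $V=V_{\bar\nu}$ satisfies $\E[V]\le1$.

Since $\phi'$ is concave,
\begin{align*}
V-S\le\frac{\phi'(V)-\phi'(S)}{\phi''(V)}
&=\alpha V\Big\{\frac{w^2}{m(V)}-4M_k+\lambda\log^+\frac KV\Big\}\\
&\le\alpha\Big\{\frac{Vw^2}{m(V)}-\bar\nu V+\frac\lambda e\Big\}.
\end{align*}
Treating $V\le S$ and $V>S$ separately, and then using $V\ge(1-h)S$, we have
\[
\frac{Vw^2}{m(V)}\le Sw^2+\omega(V-S)^+\le Sw^2+\omega(V-S)+\omega hS.
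\]
Here $\omega h\le2M_k$, because $\alpha\omega\le1/2$. Taking expectations gives
\[
(1-\alpha\omega+\alpha\bar\nu)(\E[V]-1)\le\alpha\{F(S)+\lambda/e+\lambda\log K-2M_k\}\le0.\qedhere
\]
\end{proof}

\begin{lemma}[One step]\label{lem:one}
In the setting of Lemma~\ref{lem:step}, let $U\in L^2(P_0)$ be a density and let $\beta$ satisfy $\E[R_\beta^2/U]<\infty$. Then
\[
D_k(U,S_k)-D_k(U,S_{k+1})\ge\alpha_k\big\{\Psi(S_{k+1})-\E[R_\beta^2/U]-\lambda H(U)+\lambda\KL(U\|S_{k+1})\big\}.
\]
In particular, $\Psi(S_{k+1})\le\Psi(S_k)$.
\end{lemma}

\begin{proof}
The three-point identity and \eqref{LR} give
\begin{align}
&D_k(U,S)-D_k(U,S')-D_k(S',S)=\E[(\phi'(S')-\phi'(S))(U-S')]\notag\\
&\qquad=\alpha\E[w^2(U-S')]+\alpha\lambda\{H(S')-H(U)+\KL(U\|S')\}.\label{three}
\end{align}
Pointwise, $w^2U\ge2wR_\beta-R_\beta^2/U$ and $w^2S'=2Sw^2-R_{k+1}^2/S'+w^2(S'-S)^2/S'$. By \eqref{normal} and $\E[R_{k+1}^2/S']\ge F(S')$,
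\begin{equation}\label{lin}
\E[w^2(U-S')]\ge F(S')-\E[R_\beta^2/U]-\E[w^2(S'-S)^2/S'].
\end{equation}
Between $S$ and $S'$ we have $\phi''\ge m(S)/\max(S,S')\ge e^{-h}m(S)/S'$, by \eqref{lower}. Since $e^{-h}\ge1-h\ge2\alpha\omega$, Taylor's theorem gives
\[
D_k(S',S)\ge\alpha\E[w^2(S'-S)^2/S'].
\]
Combining this with \eqref{three} and \eqref{lin} proves the inequality. For the last claim, take $U=S_k$ and $\beta=\beta_{k+1}$.
\end{proof}

\subsection{Convergence}

\begin{theorem}[Convergence rate of AU-CVLR]\label{thm:main}
Assume \eqref{A} and let $\lambda\ge0$. Starting from $S_0=\rho/\|\rho\|_1$, apply \eqref{CV} and \eqref{LR} with admissible stepsizes. Write
\[
M=\Psi^\star+\lambda\log K,\qquad\Delta_k=\Psi(S_k)-\Psi^\star,\qquad t_k=\sum_{j<k}\alpha_j.
\]
\begin{enumerate}
\item[(a)] The gaps $\Delta_k$ are nonincreasing, and for $k\ge1$,
\[
\Delta_k\le\frac{2\log K}{t_k},\qquad
\KL(S^\star\|S_k)+\log\Big(1+\frac{\Delta_k}{M}\Big)\le2(\log K)\,e^{-4\lambda t_k/9}.
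\]
\item[(b)] If $\alpha_j\ge\vartheta\bar\alpha_j$ for some $\vartheta\in(0,1]$ and all $j$, then
\[
t_k\ge\frac{\vartheta k-41\,n\log K}{18\,nM}.
\]
\item[(c)] If $\lambda>0$, then $\KL(S_k\|S^\star)\le\Delta_k/\lambda$, $\|S_k-S^\star\|_1^2\le2\Delta_k/\lambda$, and
\[
\|(\beta_{k+1}-\beta^\star)^\top\tg\|_2^2\le\frac K{3\lambda}(\lambda+6F^\star+2\Delta_k)\,\Delta_k.
\]
\item[(d)] If $\rho$ is constant, then $S_0=1$, every $S_k$ is at most $2\rho$, and every update equals \eqref{MD}. If in addition $\lambda>0$, every sufficiently small constant stepsize is admissible.
\end{enumerate}
In particular, with $\alpha_k=\bar\alpha_k$ and $0<\varepsilon\le1$, we have $\Delta_k\le\varepsilon M$ as soon as
\begin{equation}\label{count}
k\ge41(d+1)\Big[\log K+\min\Big\{\frac{\log K}{\varepsilon},\ \Big(\frac{\Psi^\star}{\lambda}+\log K\Big)\log\frac{4\log K}{\varepsilon}\Big\}\Big],
\end{equation}
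where the second entry of the minimum is $\infty$ if $\lambda=0$.
\end{theorem}

\begin{proof}
\emph{Part (a).} By Lemmas~\ref{lem:step} and~\ref{lem:one}, the iterates are regular and $M_k=M+\Delta_k$ is nonincreasing. So $\eta_k$ is nondecreasing. Put $J_k=\KL(S^\star\|S_k)$, $B_k=B(S^\star,S_k)$ and
\[
\Ly_k=J_k+\eta_kB_k+\log(M_k/M).
\]
We have $\lambda B_k\le4\Delta_k$, by Lemma~\ref{lem:eb} if $\lambda>0$ and trivially if $\lambda=0$. Hence $\eta_kB_k\le\Delta_k/M_k$, and
\[
(\eta_{k+1}-\eta_k)B_{k+1}\le\Delta_{k+1}\Big(\frac1{M_{k+1}}-\frac1{M_k}\Big)\le1-\frac{M_{k+1}}{M_k}\le\log\frac{M_k}{M_{k+1}}.
\]
Lemma~\ref{lem:one} with $(\beta,U)=(\beta^\star,S^\star)$ therefore gives
\begin{equation}\label{lyap}
\Ly_k-\Ly_{k+1}\ge\alpha_k(\Delta_{k+1}+\lambda J_{k+1}).
\end{equation}

Next we bound $\Ly_0$. Let $\Gamma=\|\rho\|_1$, so that $1\le\Gamma\le\sqrt{K/3}$. Since $S_0\ge1/\Gamma$, we have $J_0\le H^\star+\log\Gamma$. The envelope property and \eqref{CS} give
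\[
F(S_0)\le\Gamma\,\E[(R^\star)^2/\rho]\le\Gamma\|R^\star\|_1^2\le\Gamma F^\star.
\]
Also $H(S_0)\le\log\|S_0\|_2^2\le\log K$. Thus $M_0/M\le2\Gamma\le K$, and
\[
\Ly_0\le\log(K/3)+\log\Gamma+1+\log(2\Gamma)\le2\log(K/3)+1+\log2\le2\log K.
\]
Summing \eqref{lyap} now yields
\begin{equation}\label{sum}
\sum_{j\ge0}\alpha_j\Delta_{j+1}\le2\log K.
\end{equation}
The first bound in (a) follows by monotonicity.

For the second, $\lambda\le M$ gives $\lambda\Ly_k\le\lambda J_k+2\Delta_k$. So \eqref{lyap} implies $(1+\alpha_k\lambda/2)\Ly_{k+1}\le\Ly_k$. Since $\alpha_k\lambda\le1/4$, we have $\log(1+\alpha_k\lambda/2)\ge4\alpha_k\lambda/9$. Hence $\Ly_k\le\Ly_0e^{-4\lambda t_k/9}$.

\medskip
\emph{Part (b).} Consider the positive semidefinite $n\times n$ matrices $A$ such that $z^\top Az\le S_0^2$ almost surely. This set is closed. It is bounded, because $\operatorname{tr}(A\Sigma)\le\|S_0\|_2^2$ and $\Sigma\succ0$. By the envelope property it contains a positive multiple of the identity. Let $A_0\succ0$ be a member with the largest determinant. Put $b_k=(1,-\beta_{k+1}^\top)^\top$, so that $R_{k+1}=b_k^\top z$, and define
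\begin{equation}\label{Ak}
A_{k+1}=e^{-9h_k/4}\big(A_k+2\alpha_kb_kb_k^\top\big).
\end{equation}
With $T_k(s)=s^2m_k(s)$, we claim that
\begin{equation}\label{dom}
z^\top A_kz\le T_k(S_k)\qquad\text{for all }k.
\end{equation}
This holds for $k=0$. Since $T_k'(s)\ge2s^2\phi_k''(s)$ and $\widehat S_k\ge S_k$,
\[
T_k(\widehat S_k)-T_k(S_k)\ge2S_k^2\{\phi_k'(\widehat S_k)-\phi_k'(S_k)\}=2\alpha_k(b_k^\top z)^2.
\]
Since $\eta_k\le1/4$, we have $T_k(e^{-h}s)\ge e^{-9h/4}T_k(s)$ for $h\ge0$. Also $T_{k+1}\ge T_k$. So \eqref{lower} gives
\[
T_{k+1}(S_{k+1})\ge e^{-9h_k/4}\big\{T_k(S_k)+2\alpha_k(b_k^\top z)^2\big\},
\]
and \eqref{dom} follows by induction.

We first use \eqref{dom} to bound $\det A_k$ from above. We have $\E[S_km_k(S_k)]\le1+\eta_k(H(S_k)+1/e)\le5/4$. By Cauchy--Schwarz, for every $b$,
\begin{equation}\label{L1A}
\|b^\top z\|_1^2\le b^\top A_k^{-1}b\;\big(\E[S_k\,m_k(S_k)^{1/2}]\big)^2\le\tfrac54\,b^\top A_k^{-1}b.
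\end{equation}
Hence $(b^\top z)^2\le\frac54\rho^2\,b^\top A_k^{-1}b$. Almost surely this holds for all rational $b$, and so for all $b$. Taking $b=A_kz$ gives $z^\top A_kz\le\frac54\Gamma^2S_0^2\le KS_0^2$. The choice of $A_0$ therefore implies
\begin{equation}\label{detup}
\det A_k\le K^n\det A_0.
\end{equation}

We next use \eqref{dom} to bound $\det A_k$ from below. By Cauchy--Schwarz,
\begin{equation}\label{omega}
\omega_k=\esssup\frac{(b_k^\top z)^2}{T_k(S_k)}\le b_k^\top A_k^{-1}b_k.
\end{equation}
The stepsizes satisfy $\vartheta-h_k\le2\alpha_k\omega_k\le1$, and $\log(1+x)\ge x\log2$ on $[0,1]$. The matrix determinant lemma gives
\begin{align*}
\log\frac{\det A_{k+1}}{\det A_k}&=\log\big(1+2\alpha_kb_k^\top A_k^{-1}b_k\big)-\tfrac94nh_k\\
&\ge(\vartheta-h_k)\log2-\tfrac94nh_k\ \ge\ \vartheta\log2-3nh_k.
\end{align*}
Summing and using \eqref{detup},
\[
\vartheta k\log2\le n\log K+3n\sum_{j<k}h_j.
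\]
Finally, $h_j=4\alpha_j(M+\Delta_{j+1})+h_j(1-M_{j+1}/M_j)$ and $h_j\le1$. By \eqref{sum},
\[
\sum_{j<k}h_j\le4Mt_k+8\log K+\log(M_0/M)\le4Mt_k+9\log K.
\]
Thus $\vartheta k\log2\le28n\log K+12nMt_k$. This proves (b), since $28/\log2<41$ and $12/\log2<18$.

\medskip
\emph{Part (c).} Apply Lemma~\ref{lem:eb} to $(\beta_{k+1},S_k)$, and use Pinsker's inequality.

\medskip
\emph{Part (d).} Here $K=3\rho^2\ge2\rho$. Suppose inductively that $S_k\le2\rho$. Then $m_k(S_k)=1$, so $\alpha_kw_k^2\le1/2$. The density $V$ produced by \eqref{MD} satisfies
\[
(1+\alpha_k\lambda)\log V=\log S_k+\alpha_k(w_k^2-\nu)
\]
for a constant $\nu$. Since $\E[S_k\log(V/S_k)]\le0$, we have $\nu\ge F(S_k)-\lambda H(S_k)\ge F(S_k)-\lambda\log(2\rho)$. Therefore
\[
(1+\alpha_k\lambda)\log V\le\big[\log S_k+\alpha_k(w_k^2-F(S_k))\big]+\alpha_k\lambda\log(2\rho).
\]
Where $S_k\ge\rho$, we have $w_k^2\le\|R_{k+1}\|_1^2\le F(S_k)$, so the bracket is at most $\log(2\rho)$. Where $S_k<\rho$, the bracket is at most $\log\rho+1/2\le\log(2\rho)$. Hence $V\le2\rho\le K$. So $V$ solves \eqref{LR}, and $V=S_{k+1}$ by uniqueness.

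If $\lambda>0$, then $\nu_k\le4M_0$ and induction give $\log S_k\ge-4M_0/\lambda$. Thus $\omega_k\le\rho^2M_0e^{8M_0/\lambda}$. This bounds $\bar\alpha_k$ from below, uniformly over $k$ and over admissible choices of the earlier stepsizes.

\medskip
The count \eqref{count} follows from (a), (b) and $\log(1+\varepsilon)\ge\varepsilon/2$.
\end{proof}

For $\lambda>0$, parts (a)--(c) give the convergence of $\Psi(S_k)$, $\KL(S_k\|S^\star)$, $S_k$ and $\beta_k$ asserted in Theorem~2 of \citet{HP}, each at a geometric rate. The role of their constant $L$ is played by $18(d+1)M$. This depends on the optimal second moment, which in rare-event problems can be far smaller than the initial one.

\begin{remark}[Avoiding the supremum]
With the envelope \eqref{lev}, no essential supremum has to be computed. Start \eqref{Ak} from $A_0=\kappa\Sigma^{-1}/\|\rho\|_1^2$, and use $b_k^\top A_k^{-1}b_k$ in place of $\omega_k$ in \eqref{rule}. Then \eqref{dom} holds at $k=0$, and by induction and \eqref{omega} the stepsizes are admissible. Moreover \eqref{L1A} gives $\Sigma\preceq\frac54\kappa A_k^{-1}$, so $A_k\preceq KA_0$ and \eqref{detup} holds. The rest of the proof is unchanged.
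\end{remark}

\section{Limits of the Undamped Update}\label{sec:neg}

In the example of Section~\ref{sec:intro}, the update \eqref{MD} could not be normalized. We now show that it also fails for unbounded models with arbitrarily light tails. The reason is that its fixed point is unstable wherever the optimal residual is large.

\begin{theorem}[Necessity of a bounded residual]\label{thm:neg}
Assume \eqref{A}, let $\lambda>0$, and suppose that the conditional law of $Y_0$ given $g$ almost surely has no atoms. Let $S_0=1$, and let $S_k$ be generated by \eqref{MD} with stepsizes $\alpha_k\ge\underline\alpha>0$ and finite normalizing constants. If $\sum_k(\Psi(S_k)-\Psi^\star)<\infty$, then
\[
w_\star^2\le\frac1{\underline\alpha}+\frac\lambda2\qquad\text{almost surely.}
\]
In particular, $S^\star$ and $R^\star$ are bounded.
\end{theorem}

\begin{proof}
Put $\tau_k=\alpha_k\lambda/(1+\alpha_k\lambda)$. The iterates have the form $S_k=e^{v_k/2}/C_k$, where the $C_k$ are constants, $v_0=0$, and
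\begin{equation}\label{vk}
v_{k+1}=(1-\tau_k)v_k+\frac{2\tau_k}{\lambda}w_k^2,\qquad w_k^2=C_k^2R_{k+1}^2e^{-v_k}.
\end{equation}
Let $v=2w_\star^2/\lambda$. By \eqref{KKT}, $S^\star=e^{v/2}/C$ for a constant $C$, and so
\begin{equation}\label{Rv}
R^\star=\pm C^{-1}\sqrt{\lambda v/2}\;e^{v/2}.
\end{equation}
Lemma~\ref{lem:eb} gives $\beta_k\to\beta^\star$ and
\[
\sum_k\E\big[(\sqrt{S_k}-\sqrt{S^\star})^2\big]\le\sum_k\KL(S_k\|S^\star)<\infty.
\]
Hence $S_k\to S^\star$ and $w_k\to w_\star$ almost surely. Since $\inf_k\tau_k>0$, \eqref{vk} shows that $v_k\to v$ almost surely. It follows that $C_k\to C$.

Fix $\bar v>1+2/(\underline\alpha\lambda)$. Also fix a value of $g$ and a sign in \eqref{Rv}. Then $R_{k+1}=R^\star+c_k$ with constants $c_k\to0$. Through \eqref{vk} and \eqref{Rv}, each $\epsilon_k=v_k-v$ is a function of $v$, which extends holomorphically to the half-plane $\Omega=\{\operatorname{Re}v>\bar v\}$. We will show that $\epsilon_k(v)\to0$ for at most countably many real $v>\bar v$.

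Put $r_k=(C_k/C)^2(1+c_k/R^\star)^2$. Since $|R^\star|$ is bounded away from zero on $\Omega$, we have $r_k\to1$ uniformly there. Equation \eqref{vk} reads $\epsilon_{k+1}=(1-\tau_k)\epsilon_k+\tau_kv(r_ke^{-\epsilon_k}-1)$. For real $v$ and large $k$, this is equivalent to
\begin{equation}\label{back}
\epsilon_k=\log r_k-\log\Big(1+\frac{\epsilon_{k+1}-(1-\tau_k)\epsilon_k}{\tau_kv}\Big).
\end{equation}
Let $q=(1+2/(\underline\alpha\lambda))/\bar v<1$, so that $(2-\tau_k)/(\tau_k|v|)\le q$ on $\Omega$. Choose $\delta\in(0,1-q)$ and put $q'=q/(1-\delta)<1$. Choose $N\ge1$ such that $|\log r_k|\le(1-q')\delta$ on $\Omega$ for all $k\ge N$.

For each $v\in\Omega$, the right side of \eqref{back}, with the principal logarithm, maps the set of complex sequences indexed by $k\ge N$ and bounded by $\delta$ into itself. It is a $q'$-contraction in the supremum norm. Let $(\bar\epsilon_k(v))_{k\ge N}$ be its fixed point. Each $\bar\epsilon_k$ is holomorphic on $\Omega$, being a uniform limit of the Picard iterates started at zero. The same contraction argument applies from any later index. So if $\epsilon_k(v)\to0$ at a real $v>\bar v$, uniqueness forces $\epsilon_k(v)=\bar\epsilon_k(v)$ for all large $k$.

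For fixed $k\ge N$, the function $\epsilon_k-\bar\epsilon_k$ is not identically zero. Indeed, for real $v$, \eqref{vk} gives
\[
v_k\ge\frac{2\tau_0}{\lambda}(R^\star+c_0)^2\prod_{1\le j<k}(1-\tau_j).
\]
The right side has order $ve^v$ as $v\to\infty$, whereas $|\bar\epsilon_k|\le\delta$. So $\epsilon_k-\bar\epsilon_k$ has countably many zeros, and a union over $k$ proves the countability claim.

Thus, for each value of $g$, the event $\{v>\bar v,\ v_k\to v\}$ allows only countably many values of $Y_0$. By hypothesis it has probability zero. Since $v_k\to v$ almost surely, $v\le\bar v$ almost surely. Let $\bar v$ decrease to $1+2/(\underline\alpha\lambda)$ to get the stated bound. Boundedness of $S^\star=e^{v/2}/C$ and of $R^\star$ follows.
\end{proof}

Under (A1)--(A4), the proof of Theorem~2 in \citet{HP} shows that $\sum_k\alpha_k(\Psi(S_{k+1})-\Psi^\star)\le\KL(S^\star\|S_0)$, which is finite for $S_0=1$. For the models in Theorem~\ref{thm:neg}, with the native start, those hypotheses therefore force the optimal residual to be bounded.

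If these models also have bounded controls, Theorems~\ref{thm:main} and~\ref{thm:neg} give an exact criterion. The iteration \eqref{MD} started at $P_0$ has geometrically decaying gaps, for some stepsizes bounded away from zero, if and only if $Y_0$ is bounded.

\section{Illustrations}\label{sec:ex}

\subsection{A Gaussian Model}

Let $Y_0=X_1+X_2$ and $g=X_1$, with $X_1,X_2$ independent standard normal, and let $\lambda>0$. Run \eqref{MD} from $S_0=1$ with a constant stepsize $\alpha<1/2$. By induction, $S_k$ depends only on $X_2$, the residual is always $X_2$, and $w_k$ is bounded for $k\ge1$. So all iterates exist. By Theorem~\ref{thm:neg} their gaps are not summable, however small $\alpha$ is. In contrast, \eqref{lev} holds with $\kappa=\pi/2$, so Theorem~\ref{thm:main} gives geometric convergence with $K<13$.

\subsection{Finitely Many Scenarios}

If $P_0$ is uniform on $N\ge2$ scenarios, then $\rho\equiv N$ is an envelope and $K=3N^2$. The original update \eqref{MD}, with stepsizes $\bar\alpha_k$, then satisfies \eqref{count} whatever the values of the output and the controls. For $\lambda=0$ it brings the second moment within a factor $1+\varepsilon$ of its infimum in $O((d+1)\log N/\varepsilon)$ iterations.

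\subsection{Dependence on the Regularization Parameter}

The factor $\Psi^\star/\lambda$ in the geometric rate cannot be improved for this algorithm. Let $P_0$ be uniform on $\{-1,1\}$, with $Y_0\equiv1$, $g(x)=x$ and $\rho(x)=3+x$. Every density equals some $R_\beta$, so $F\equiv1$, $w_k\equiv1$, $S^\star=1$ and $\Psi^\star=1$. Densities are at most $2<K$, and admissible stepsizes are at most $1/6$. The log-ratio $y_k=\log(S_k(1)/S_k(-1))$ therefore satisfies
\[
y_{k+1}=\frac{y_k}{1+\alpha_k\lambda},\qquad y_k\ge e^{-\lambda k/6}\log2.
\]
Since $\KL(S^\star\|S_k)=\log\cosh(y_k/2)$, reducing this divergence to a small $\varepsilon$ takes at least a constant times $(\Psi^\star/\lambda)\log(1/\varepsilon)$ iterations. We do not know whether the factor $d+1$ in \eqref{count} is necessary.

\end{document}
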